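# Identification and Selection of Mixed Copula Models With Unknown Archimedean Generators

Claude

*Autonomous unpublished manuscript*

Selecting the components of a mixed copula presupposes that the mixture determines them. We study this question when the components are Gaussian copulas and Archimedean copulas with unspecified generators. Call a generator nonelementary if it does not agree with an exponential polynomial on any half-line. The Clayton, Gumbel, and Frank generators with positive dependence are nonelementary, as is every generator with lower tail dependence. We prove that, in each dimension $d\ge3$, mixtures of finitely many nonsingular Gaussian copulas and at most $m$ nonelementary Archimedean copulas are identified if and only if $m<2^{d-1}$. No smoothness is assumed beyond what every Archimedean copula has. The condition on the generators cannot be dropped. If all strict generators are admitted, the largest identified $m$ grows only linearly in $d$. If all generators are admitted, it equals two for every $d\ge4$. In dimension two, identification already fails for three nonelementary components. Finally, for $d\ge 3$ and nonelementary components below the threshold, a rank-based penalized estimator over any closed class containing the true components consistently recovers the components, their weights, and their number.

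KEY WORDS: Archimedean copula; Functional equation; Identifiability; Nonparametric mixture; Order selection; Tail dependence.

## 1. INTRODUCTION

Mixed copulas are used in finance and elsewhere to describe several patterns of dependence at once. Hu (2006) used them to measure the comovement of stock markets. Cai and Wang (2014) proposed a penalized likelihood that selects among Gaussian, Clayton, Gumbel, and Frank components, and they read the estimated weights as evidence on how markets move together.

Such a reading requires that different mixtures give different distributions. Cai and Wang (2014, Definition 1) assumed this. Liu (2026, Theorem 2) recently proved it for those four parametric families in every dimension. Three of the four families are Archimedean, however, and their generators are chosen mainly for convenience. The generator of a single Archimedean copula can be estimated without a parametric form (Genest and Rivest 1993; Genest, Nešlehová, and Ziegel 2011). It is natural to ask whether the same holds for a mixture. Are the weights and components features of the distribution, or do they depend on the parametric list from which they were selected?

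The corresponding question is well understood for mixtures of product measures. Hall and Zhou (2003) and Allman, Matias, and Rhodes (2009) showed that three variables suffice under nondegeneracy conditions. Vandermeulen and Scott (2019) showed that, without such conditions, exactly $2m-1$ conditionally iid variables are needed for $m$ components. These results rely on the product structure, which Archimedean components lack. For unspecified generators, earlier work has concentrated on the question of Alsina, Frank, and Schweizer (2003), whether a mixture of two associative functions can be associative; see Petrík (2010) and Trutschnig and Úbeda-Flores (2026). That question compares two components with one.

This article makes three contributions. The first and main one is an exact threshold. In dimension $d\ge3$, mixtures of Gaussian copulas and at most $m$ nonelementary Archimedean copulas are identified if and only if
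$$m<2^{d-1}.$$
For $m\ge3$, the number of variables needed is therefore exactly $\lfloor\log_2m\rfloor+2$. Four markets analyzed jointly identify seven such components, whereas a pair of markets can fail to identify three.

The second contribution describes what happens outside this statement. The threshold becomes linear in $d$ if all strict generators are admitted, and bounded if nonstrict generators are admitted too. In the other direction, any number of nonelementary components is recovered when $d\ge3$, among mixtures with no more components, provided that no two true generators are locally equivalent.

The third contribution is a selection procedure that is consistent, over any closed class of candidates, under the conditions that identify nonelementary components. It needs no parametric form for the margins or the generators.

The proof of the main theorem combines ideas from several areas. Relations among functions that are constant along smooth transversal foliations form a finite-dimensional space, a classical fact of web geometry (Pereira and Pirio 2015). We prove a weighted version for $C^1$ foliations, using an averaging device from the regularity theory of functional equations (Járai 2005). A spare coordinate then translates the generators and forces them to be exponential polynomials. This is close in spirit to the use of automorphisms by Marín, Pereira, and Pirio (2006). The count $2^d$ comes from a refinement of the halving argument of learning theory; see, for example, Doliwa et al. (2014).

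Section 2 reviews the model, and Section 3 describes the selection procedure. Section 4 states the results. Section 5 constructs the unidentified mixtures, and Section 6 concludes. Appendix A contains three lemmas, and Appendix B proves the theorems.

## 2. A REVIEW OF MIXED ARCHIMEDEAN COPULAS

A *generator* is a continuous function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is nonincreasing, and strictly decreasing while positive. Let $\varphi$ be its inverse on $(0,1]$, and put $\varphi(0)=\varphi(0+)$. The generator is *strict* if $\varphi(0)=\infty$. By McNeil and Nešlehová (2009, Theorem 2.2),
$$C(\mathbf u)=\psi\{\varphi(u_1)+\cdots+\varphi(u_d)\}$$
is a copula if and only if $\psi$ is $d$-monotone. This means that $(-1)^j\psi^{(j)}\ge0$ on $(0,\infty)$ for $j\le d-2$, and that $(-1)^{d-2}\psi^{(d-2)}$ is nonincreasing and convex.

Two such copulas coincide exactly when their functions $\varphi$ are proportional. If $d\ge3$, then $\psi^{(d-2)}$ is locally Lipschitz on $(0,\infty)$, and $\varphi$ is $C^1$ on $(0,1)$ with $\varphi'<0$.

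We count the independence copula as Archimedean. A *Gaussian* copula always has a positive definite correlation matrix other than the identity. A *mixed copula* is a finite sum
$$C_G=\sum_{k=1}^s\lambda_kC_k,\qquad \lambda_k>0,\qquad \sum_{k=1}^s\lambda_k=1,$$
of distinct Gaussian or Archimedean copulas. Here $G=\sum_k\lambda_k\delta_{C_k}$ is the mixing measure, and we write $|G|=s$.

**Definition 1.** A generator, and its copula, is *elementary* if, for all large $x$, $\psi(x)$ equals an exponential polynomial $\sum_{i=1}^MP_i(x)e^{\gamma_ix}$, with complex polynomials $P_i$ and complex $\gamma_i$. Otherwise it is *nonelementary*.

The independence generator $e^{-x}$ is elementary. So is every nonstrict generator, since it is eventually zero. The Clayton ($\theta>0$), Gumbel ($\theta>1$), and Frank ($\theta>0$) generators are nonelementary, because they are analytic on $(0,\infty)$ and have no entire extension.

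Every generator with a positive lower tail dependence coefficient is nonelementary as well. Indeed, $\lim_{x\to\infty}\psi(2x)/\psi(x)>0$ rules out exponential decay, while an exponential polynomial that tends to zero decays exponentially.

**Definition 2.** Let $\mathcal A$ be a class of $d$-dimensional Archimedean copulas. Consider the mixing measures whose atoms are finitely many Gaussian copulas and at most $m$ members of $\mathcal A$. The *identification order* $m_d(\mathcal A)$ is the supremum of those $m$ for which $G\mapsto C_G$ is one-to-one on this set.

We write $\mathcal A_{\rm ne}\subset\mathcal A_{\rm strict}\subset\mathcal A_{\rm all}$ for the classes of nonelementary, strict, and all Archimedean copulas.

## 3. COPULA SELECTION VIA PENALIZED DISTANCE

Let $R_{tj}$ be the rank of $X_{tj}$ in the $j$th coordinate of a sample $\mathbf X_1,\dots,\mathbf X_T$. The empirical copula is
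$$\widehat C_T(\mathbf u)=\frac1T\sum_{t=1}^TI\{R_{tj}\le Tu_j\text{ for all }j\}.$$

Let $\mathcal K$ be a set of Gaussian and Archimedean copulas that is closed under uniform convergence. It is compact, because copulas are equicontinuous. For example, $\mathcal K$ may consist of the Gaussian copulas whose correlation eigenvalues are at least $\varepsilon$, together with all Archimedean copulas satisfying
$$C(u,u,1,\dots,1)\le u-\varepsilon u(1-u),\qquad 0\le u\le1.$$
This set is closed, because associativity passes to limits and an associative copula with $C(u,u)<u$ on $(0,1)$ is Archimedean (Nelsen 2006, Theorem 4.1.6).

Members of $\mathcal K$ need not have densities. We therefore penalize a distance, as did Chen and Kalbfleisch (1996) for parametric mixtures. Let $\widehat G$ be a measurable minimizer of
$$Q(G)=\|\widehat C_T-C_G\|_\infty+\gamma_T|G| \tag{1}$$
over finitely supported $G$ on $\mathcal K$, where $\gamma_T>0$. The minimum is attained by compactness and the lower semicontinuity of $|G|$.

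## 4. STATISTICAL PROPERTIES

### 4.1 Notation and Assumptions

As in Yakowitz and Spragins (1968), identification is a question about linear dependence. A *relation* is an identity
$$\sum_{k=1}^Nw_kC_k=0\quad\text{on }[0,1]^d, \tag{2}$$
where $N\ge1$, the $C_k$ are distinct Gaussian or Archimedean copulas, and every $w_k$ is real and nonzero. If $G\ne G^*$ and $C_G=C_{G^*}$, then $G-G^*$ gives a relation.

For $d\ge3$, a family of Archimedean copulas is *separated* if no ratio $\varphi_k'/\varphi_l'$ with $k\ne l$ is constant on an interval. Distinct copulas with analytic generators are separated.

The following assumptions are used only in Theorem 5.

(A1) The $\mathbf X_t$ are iid with continuous margins and copula $C_{G_0}$, and $d\ge3$.

(A2) The atoms of $G_0$ belong to the closed set $\mathcal K$.

(A3) The Archimedean atoms of $G_0$ are nonelementary. Either there are fewer than $2^{d-1}$ of them, or they are separated.

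(A4) $\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$.

### 4.2 Identification

**Theorem 1.** Let $d\ge3$. In every relation (2):

(a) no Gaussian copula occurs;

(b) the number of nonelementary Archimedean copulas is either zero or at least $2^d$.

**Theorem 2.** For every $d\ge3$,
$$m_d(\mathcal A_{\rm ne})=2^{d-1}-1.$$
More precisely, the following hold.

(a) Suppose that $G$ has $m$ Archimedean atoms, all nonelementary. If $G^*$ has fewer than $2^d-m$ Archimedean atoms of any kind and $C_{G^*}=C_G$, then $G^*=G$.

(b) There are two disjoint sets of $2^{d-1}$ Archimedean copulas with the same average. Their generators are $C^\infty$ and equal a constant multiple of $(1+x)^{-1/\theta}$ for large $x$, for any prescribed $\theta>0$.

*Remark 1.* The copulas in (b) have lower tail dependence. Hence $2^{d-1}-1$ is also the identification order of the class of all Archimedean copulas with lower tail dependence.

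The counterexamples use generators that agree on subintervals. The next theorem shows that some local agreement of this kind is necessary. It places no condition on the generators of the competing mixture.

**Theorem 3.** Let $d\ge3$, and let $m$ be arbitrary. Suppose that the $m$ Archimedean atoms of $G$ are nonelementary and separated. If $G^*$ has at most $m$ Archimedean atoms of any kind and $C_{G^*}=C_G$, then $G^*=G$.

Admitting elementary generators changes the order of magnitude of the threshold.

**Theorem 4.**

(a) For $d\ge3$, $\ \lfloor d/2\rfloor\le m_d(\mathcal A_{\rm strict})\le\lfloor3d/2\rfloor+1$.

(b) For $d\ge4$, $\ m_d(\mathcal A_{\rm all})=2$.

(c) For $d=2$, $\ m_2(\mathcal A_{\rm ne})\le2$.

### 4.3 Large Sample Theory

**Theorem 5.** Under (A1)–(A4), $P(|\widehat G|=|G_0|)\to1$. After relabeling, the weights of $\widehat G$ converge in probability to those of $G_0$, and its components converge uniformly in probability to those of $G_0$.

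*Remark 2.* The proof uses independence only through $\|\widehat C_T-C_{G_0}\|_\infty=O_p(T^{-1/2})$. The theorem therefore also covers stationary time series with this property. By Theorem 2(b), no estimator is consistent for all mixtures of $2^{d-1}$ nonelementary components, even when the margins are known.

## 5. EXAMPLES

The examples perturb a $d$-monotone generator $\psi$ that is smooth on $(1,2)$, with $(-1)^j\psi^{(j)}>0$ there for $0\le j\le d$. Let $J_1,J_2,\dots$ be finitely many disjoint open subintervals of $(1,2)$, ordered from left to right. Put $I_i=\psi(J_i)$, and fix nonzero functions $\eta_i\in C_c^\infty(J_i)$.

A perturbation of $\psi$ that is compactly supported in these intervals and small in $C^d$ is again $d$-monotone. Its inverse equals $\varphi$ outside $\bigcup_iI_i$. On $I_i$, the inverse takes values in $J_i$ and depends only on the perturbation made on $J_i$. Different perturbations give different copulas, because the generators agree on $[0,1]$ and so cannot be rescalings of one another.

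Throughout, $\varepsilon>0$ is small. We fix $\mathbf u\in(0,1]^d$ and call the argument of the generator the *inner sum*.

For a base generator, fix $\theta>0$. Take a smooth $\omega\ge0$ that is positive on $[0,2)$, zero on $[2,2d]$, and equal to $(1+y)^{-d-1/\theta}$ for large $y$. Put
$$\psi(x)=c\int_x^\infty(y-x)^{d-1}\omega(y)\,dy, \tag{3}$$
with $c$ chosen so that $\psi(0)=1$. This generator has the properties required above. It is a polynomial of degree at most $d-1$ on $[2,2d]$, and a constant multiple of $(1+x)^{-1/\theta}$ for large $x$.

**Example 1 (the exact threshold).** Let $d\ge3$, and take $\psi$ from (3). For $\mathbf s\in\{0,1\}^d$, let $C_{\mathbf s}$ have generator $\psi+\varepsilon\sum_{i=1}^ds_i\eta_i$. We claim that $\mathbf s\mapsto C_{\mathbf s}(\mathbf u)$ is a polynomial of degree at most $d-1$ on $\{0,1\}^d$.

Let $D$ be the set of $i$ for which some $u_j$ lies in $I_i$. The inner sum is an affine function of $(s_i)_{i\in D}$.

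- If $|D|=d$, the inner sum lies in $(d,2d)$. There the generator is a fixed polynomial of degree at most $d-1$.
- If $2\le|D|\le d-1$, the inner sum exceeds $2$. Hence $C_{\mathbf s}(\mathbf u)$ depends only on $(s_i)_{i\in D}$.
- If $|D|\le1$, the inner sum depends on at most one $s_i$. At a fixed argument the generator is affine in $\mathbf s$, so the degree is at most $2\le d-1$.

The alternating sum over $\{0,1\}^d$ annihilates every monomial that omits a variable. Therefore
$$\sum_{s_1+\cdots+s_d\ \rm even}C_{\mathbf s}=\sum_{s_1+\cdots+s_d\ \rm odd}C_{\mathbf s}.$$

*Remark 3.* The densities in Example 1 vanish on a band. To obtain positive densities, start from any Clayton, Gumbel, or Frank generator with positive dependence and use $d+1$ intervals. The arguments in the last two cases bound the degree by $d$. This gives two equal mixtures of $2^d$ components each, all arbitrarily close to the chosen copula.

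**Example 2 (three components).** Either let $d=2$ with $\psi$ from (3), or let $d\ge2$ be arbitrary with $\psi(x)=(1-x/2)_+^d$. For $a\in\{0,1\}$ and $b\in\{0,1,2\}$, let $C_{ab}$ have generator $\psi+\varepsilon(a\eta_1+b\eta_2)$.

- If no $u_j$ lies in $I_2$, the inner sum does not depend on $b$. Hence $C_{ab}(\mathbf u)$ is affine in $b$.
- If some $u_j$ lies in $I_2$ and none lies in $I_1$, the inner sum does not depend on $a$ and lies to the right of $J_1$. Hence $C_{ab}(\mathbf u)$ does not depend on $a$.
- If both intervals contain a coordinate, the inner sum exceeds $2$. For the nonstrict generator, $C_{ab}(\mathbf u)=0$. For (3) with $d=2$, the inner sum lies in $(2,4)$, where $\psi$ is affine. Then $C_{ab}(\mathbf u)$ is a function of $a$ plus a function of $b$.

In each case, a first difference in $a$ followed by a second difference in $b$ gives zero. Thus
$$\tfrac14C_{00}+\tfrac12C_{11}+\tfrac14C_{02}=\tfrac14C_{10}+\tfrac12C_{01}+\tfrac14C_{12}.$$

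**Example 3 (strict generators).** Let $\psi(x)=e^{-x}$, and take a nonzero $\eta\in C_c^\infty(I_1)$. For $a=0,\dots,d$, define $\psi_a$ through its inverse by $e^{-\varphi_a(u)}=u+\varepsilon a\eta(u)$. For $b\in\{0,1,2\}$, let $C_{ab}$ have generator $\psi_a+\varepsilon b\eta_2$.

The first two cases of Example 2 are unchanged. In the third, $C_{ab}(\mathbf u)=\prod_je^{-\varphi_{ab}(u_j)}$. At most $d-1$ coordinates lie in $I_1$, so this is a polynomial in $a$ of degree at most $d-1$. Consequently
$$\sum_{a=0}^d\sum_{b=0}^2(-1)^{a+b}\binom da\binom2bC_{ab}=0.$$
Separating the signs gives two equal mixtures, each with at most $\lfloor3d/2\rfloor+2$ strict components.

## 6. CONCLUSION

In dimension $d\ge3$, a mixed copula determines its Gaussian components. It also determines up to $2^{d-1}-1$ nonelementary Archimedean components with unspecified generators, and this number is exact. Within this range the weights are features of the distribution, and they can be estimated consistently from ranks.

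Several questions are not settled here. We do not know whether bivariate mixtures of two Archimedean components are always identified. The bounds in Theorem 4(a) differ by a factor of about three. Theorem 5 gives no rate of convergence, and the numerical minimization of (1) needs separate study.

## APPENDIX A: THREE LEMMAS

**Lemma A.1.** Let $\Omega\subset\mathbb R^n$ be an open box, with $n\ge2$. Let $X_1,\dots,X_q$ be $C^1$ functions on $\Omega$ whose gradients are nonzero and pairwise nonparallel. For each $i$, let $(g_{i\alpha})_\alpha$ be finitely many continuous functions that are linearly independent on every nonempty relatively open subset of every level set of $X_i$. Let $\mathcal E$ be a finite-dimensional space of functions on $\Omega$.

Then there are nondegenerate compact intervals $J_i\subset X_i(\Omega)$ with the following property. As $(f_{i\alpha})$ ranges over the families of continuous functions satisfying
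$$\sum_{i,\alpha}g_{i\alpha}\cdot(f_{i\alpha}\circ X_i)\in\mathcal E, \tag{A.1}$$
the restrictions $(f_{i\alpha}|_{J_i})$ form a finite-dimensional space.

*Proof.* The families for which the sum is zero have finite codimension among all solutions. We may therefore take $\mathcal E=\{0\}$.

Normalize so that $0\in\Omega$, $X_i(0)=0$, and $e_i=\nabla X_i(0)$ is a unit vector. Replace $X_i(z)$ by $X_i(rz)/r$, and rescale the other functions accordingly. For small $r$, the identity holds on the ball of radius $3$, and there $X_i$ is as close as we wish to $\langle e_i,\cdot\rangle$ in $C^1$.

Let $\kappa=\max_{i\ne l}|\langle e_i,e_l\rangle|<1$, with $\kappa=0$ if $q=1$. Put $J=[-1,1]$, and let $B_i$ be the closed ball of radius $(1-\kappa)/2$ about zero in $e_i^\perp$. For $(x,\tau)\in J\times B_i$ there is a unique point $z_i(x,\tau)=\tau+se_i$, with $|s|\le2$, at which $X_i=x$.

For $l\ne i$, the function $Y_{il}=X_l\circ z_i$ is $C^1$-close to $x\langle e_i,e_l\rangle+\langle\tau,e_l\rangle$. Hence, for small $r$, we have $|Y_{il}|<1$, and $Y_{il}$ has a positive derivative in $\tau$ along the fixed direction $e_l-\langle e_l,e_i\rangle e_i$.

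Take a continuous $\chi_i\ge0$, not identically zero, supported in the interior of $B_i$. Write $g_i$ for the column vector $(g_{i\alpha})_\alpha$. The Gram matrix
$$M_i(x)=\int\chi_i(\tau)\,(g_ig_i^\top)(z_i(x,\tau))\,d\tau$$
is continuous, and it is invertible by hypothesis. Put $\rho_i(x,\tau)=\chi_i(\tau)M_i(x)^{-1}g_i(z_i(x,\tau))$. Evaluate the identity at $z_i(x,\tau)$, multiply by $\rho_{i\alpha}$, and integrate. This gives
$$f_{i\alpha}(x)=-\sum_{l\ne i}\sum_\beta\int\rho_{i\alpha}(x,\tau)\,g_{l\beta}(z_i(x,\tau))\,f_{l\beta}(Y_{il}(x,\tau))\,d\tau .$$

In each integral, replace the coordinate of $\tau$ along the direction above by $y=Y_{il}$. The new coefficient of $f_{l\beta}(y)$, extended by zero, is continuous, because $\chi_i$ vanishes near the boundary of $B_i$. Integrating out the remaining coordinates leaves $\int_Jk(x,y)f_{l\beta}(y)\,dy$, with $k$ continuous on $J\times J$.

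Thus $(f_{i\alpha}|_J)$ is a fixed vector of a compact operator on a finite power of $C(J)$, and this operator does not depend on the solution. The fixed space of a compact operator is finite-dimensional. □

**Lemma A.2.** Let $n\ge2$ and $1\le N<2^{n+1}$. Let $h_1,\dots,h_N$ be positive, continuous, pairwise nonproportional functions on $(0,1)$. Then there are $k$ and $u_1,\dots,u_n$ such that $(h_k(u_j))_{j\le n}$ is not proportional to $(h_l(u_j))_{j\le n}$ for any $l\ne k$.

*Proof.* Assume $N\ge2$, and let $\mathcal C$ be the image of $u\mapsto(h_k(u)/h_l(u))_{k,l}$. This set is connected and has more than one point, so it has no isolated point.

For a nonempty relatively open $U\subset\mathcal C$, call $k$ and $l$ equivalent if coordinate $(k,l)$ is constant on $U$. Choose $U$ with the fewest equivalence classes. There are at least two classes, since $U$ is not a single point. By minimality, if $k$ and $l$ are inequivalent, every level set of coordinate $(k,l)$ is nowhere dense in $U$.

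Let $B$ be a class with $|B|\le N/2<2^n$. Rescale the functions indexed by $B$ so that their ratios equal one on $U$. Starting from $B$, repeat the following step while at least two indices remain. Choose a point at which the remaining functions do not all agree, and keep those that take a least frequent value there.

Each step at least halves the number of indices. After at most $n-1$ steps, a single index $k$ remains. Call the chosen points $u_2,\dots,u_n$, adding arbitrary points if needed.

Finitely many nowhere dense sets cannot cover $U$. So there is a point $u_1$, with image in $U$, such that
$$h_k(u_1)/h_l(u_1)\ne h_k(u_2)/h_l(u_2)\qquad\text{for all }l\notin B.$$
For $l\in B\setminus\{k\}$, the ratio $h_k/h_l$ equals one at $u_1$ and differs from one at some later $u_j$. □

**Lemma A.3.** Let $d\ge3$, and consider a relation among $N\le d$ Archimedean copulas. Put $\Gamma=(\varphi_1,\dots,\varphi_N)$. For an interval $I=(e,1)$, let $V=\operatorname{span}\{\Gamma'(u):u\in I\}$. Choose $u_1,\dots,u_r\in I$ so that the $\Gamma'(u_j)$ form a basis of $V$, and put $\xi=\sum_j\Gamma(u_j)$. Suppose that $\psi_k(\xi_k)>0$ for all $k$. Then
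$$\sum_kw_k\psi_k\{y_k+\varphi_k(v)\}=0\quad\text{for all }y\in V\text{ near }\xi\text{ and all }v\in(0,1]. \tag{A.2}$$
Moreover, each $\varphi_k$ is proportional on $I$ to some other $\varphi_l$.

*Proof.* Differentiate (2) in its first $r$ arguments at $(u_1,\dots,u_r,1,\dots,1)$. This shows that the nonzero vector $(w_k\psi_k'(\xi_k))_k$ is orthogonal to $V$. Hence $r\le N-1\le d-1$, and a coordinate is left over for $v$.

Since $\Gamma(1)=0$, we have $\Gamma(I)\subset V$. By the inverse function theorem, sums of $r$ values of $\Gamma$ cover a neighborhood of $\xi$ in $V$. This proves (A.2).

Suppose that $\varphi_1$ is proportional on $I$ to no other $\varphi_l$. For each $l\ne1$ there is then a vector in $V$ with first coordinate one and $l$th coordinate zero. Taking successive differences of (A.2) along these vectors eliminates all terms but the first. So all small differences of order $N-1$ of $\psi_1$ vanish near $\xi_1+\varphi_1(v)$.

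It follows that the continuous function $\psi_1$ is locally a polynomial, and hence a single polynomial, on $[\xi_1,\xi_1+\varphi_1(0))$. This polynomial tends to zero at infinity if $\psi_1$ is strict, and it vanishes on a subinterval otherwise. In both cases it is zero, which contradicts $\psi_1(\xi_1)>0$. □

## APPENDIX B: PROOFS OF THEOREMS

Put $n=d-1\ge2$. We use two elementary facts.

**(F1)** Consider finitely many $C^1$ functions with nonzero gradients on an open set. There is a smaller open box on which each pair of gradients is either everywhere parallel or nowhere parallel. This follows by treating the pairs in turn, since being nonparallel is an open condition.

Suppose further that two of the functions are sums of univariate functions, that their gradients are parallel on the box, and that all partial derivatives of one of them are nonzero. The proportionality factor then depends only on the $j$th variable, for every $j$. It is therefore constant, and the two functions are affine functions of each other.

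**(F2)** If real polynomials $P_i$ have pairwise nonconstant differences, the functions $e^{P_i}$ are linearly independent on every open set. To see this, extend a linear identity by analyticity, restrict it to a generic line, and compare growth rates.

*Proof of Theorem 1(a).* Suppose that a Gaussian copula occurs in (2). Its inverse correlation matrix has a nonzero off-diagonal entry. After permuting the coordinates, we may assume that this entry is in the last column. For each Gaussian term, write
$$R^{-1}=\begin{pmatrix}Q_R&q_R\\q_R^\top&a_R\end{pmatrix}.$$

Substitute $u_j=\Phi(z_j)$ for $j\le n$ and $u_d=\Phi(t)$, where $\Phi$ is the standard normal distribution function. For each Archimedean term, put $\tilde\varphi_k=\varphi_k\circ\Phi$ and $X_k(z)=\sum_{j\le n}\tilde\varphi_k(z_j)$.

Multiply (2) by $-\zeta'(t)$, where $\zeta\in C_c^\infty(\mathbb R)$, integrate in $t$, and apply $\partial_{z_1}\cdots\partial_{z_n}$. We obtain
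$$\sum_R\tilde w_R\,e^{-z^\top Q_Rz/2}\int\zeta(t)e^{-tq_R^\top z-a_Rt^2/2}\,dt+\sum_kf_k^\zeta(X_k(z))\prod_{j\le n}\tilde\varphi_k'(z_j)=0, \tag{B.1}$$
where $\tilde w_R\ne0$ and
$$f_k^\zeta(x)=-w_k\frac{d^n}{dx^n}\int\psi_k\{x+\tilde\varphi_k(t)\}\zeta'(t)\,dt .$$
The function $f_k^\zeta$ exists and is continuous on $(0,\infty)$. Indeed, $\psi_k^{(n-1)}$ is locally Lipschitz, and a change of variable turns the integral into a convolution with a continuous function of compact support.

Apply (F1) to the $X_k$ and the nonzero linear forms $q_R^\top z$, choosing a box that avoids the zero sets of these forms. Group the terms of (B.1) into classes with parallel gradients. The terms with $q_R=0$ lie in a finite-dimensional space $\mathcal E$ that does not depend on $\zeta$. In a class without Gaussian terms, the products $\prod_j\tilde\varphi_k'(z_j)$ are proportional. Such a class contributes one term to (A.1), with a nonvanishing weight.

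In a class with Gaussian terms, choose a representative $q^\top z$. Then $q_R=c_Rq$ with $c_R\ne0$, and every Archimedean term in the class has a constant weight. Divide the Gaussian terms of the class into groups by writing
$$Q_R=Q_\alpha+b_Rqq^\top,$$
where the $Q_\alpha$ are positive definite and distinct modulo multiples of $qq^\top$. The weights of the class are $1$ and the functions $e^{-z^\top Q_\alpha z/2}$.

By homogeneity, a quadratic form that is constant on a hyperplane $q^\top z=y\ne0$ is a multiple of $(q^\top z)^2$. No $Q_\alpha$ is a multiple of $qq^\top$, since $n\ge2$. Hence (F2) shows that the weights satisfy the hypothesis of Lemma A.1.

Fix one group, and put
$$K(y,t)=\sum_{R\text{ in the group}}\tilde w_R\exp(-b_Ry^2/2-c_Ryt-a_Rt^2/2).$$
The triples $(a_R,b_R,c_R)$ in this sum are distinct. By Lemma A.1, the functions $\int\zeta(t)K(\cdot,t)\,dt$, restricted to an interval $J$ not containing zero, lie in a space of finite dimension $M$. Letting $\zeta$ approach a point mass shows that every $K(\cdot,t)$ lies in the same space.

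Fix a pair $(a,c)$ that occurs in the group, and put
$$h(y)=\sum_{(a_R,c_R)=(a,c)}\tilde w_Re^{-b_Ry^2/2},$$
the sum being over the group. This function is analytic and not identically zero. Choose $y_0,\dots,y_M\in J$ such that $h(y_j)\ne0$, and such that $cy_j\ne c_Ry_i$ for all $R$ in the group and all $i\ne j$.

By the dimension bound, there are $\beta_0,\dots,\beta_M$, not all zero, with $\sum_j\beta_jK(y_j,t)=0$ for every $t$. The coefficient of $\exp(-at^2/2-cy_jt)$ in this sum is $\beta_jh(y_j)$. By (F2), every $\beta_j$ is zero, a contradiction. □

Part (b) follows from a pointwise statement, which we also need for Theorem 3.

**Lemma B.1.** Let $d\ge3$, and let $C_k$ be a nonelementary member of a relation. For every $\mathbf u\in(0,1)^n$, the relation has another nonelementary member $C_l$ such that $(\varphi_l'(u_j))_{j\le n}$ is proportional to $(\varphi_k'(u_j))_{j\le n}$.

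*Proof.* By Theorem 1(a), all members are Archimedean. With $X_l(\mathbf u)=\sum_{j\le n}\varphi_l(u_j)$, the relation reads
$$\sum_lw_l\psi_l\{X_l(\mathbf u)+\varphi_l(v)\}=0. \tag{B.2}$$

Suppose that the conclusion fails at some point. It then fails on an open set. Apply (F1) there to the nonelementary members, obtaining a box $\Omega$ with closure in $(0,1)^n$. The index $k$ is alone in its class. For fixed $v$, the terms in each class add up to a continuous function of one representative $X_l$.

Now consider an elementary term. If it is nonstrict, it vanishes on $\Omega$ for all small $v$, because $X_l$ is bounded away from zero. If it is strict, then for small $v$ it is a translate of a fixed exponential polynomial, evaluated at $X_l$. The translates of an exponential polynomial span a finite-dimensional space. Hence, for all small $v$, the elementary terms of (B.2) lie in one finite-dimensional space $\mathcal E$ of functions on $\Omega$.

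Lemma A.1 now applies with all weights equal to one. Since $\psi_k$ is nonelementary, it is strict, and so $t=\varphi_k(v)$ runs through a half-line. There are therefore an interval $J$ and continuous functions $b_1,\dots,b_M$ such that
$$\psi_k(x+t)=\sum_{i=1}^Ma_i(t)b_i(x),\qquad x\in J,\ t\ge t_0.$$

This is a local form of Levi-Civita's equation, which we solve in the usual way. Let $x_0$ be the midpoint of $J$, and let $\psi_\delta$ be a mollification of $\psi_k$ at a small scale $\delta$. The $M+1$ functions $t\mapsto\psi_\delta^{(j)}(x_0+t)$, $0\le j\le M$, lie in the span of the $a_i$. Hence $\sum_jc_{j,\delta}\psi_\delta^{(j)}=0$ on $(x_0+t_0,\infty)$ for some unit vector $(c_{j,\delta})_j$.

Let $\delta\to0$ along a sequence on which these vectors converge. Then $\psi_k$ satisfies a nontrivial linear differential equation with constant coefficients on that half-line, in the sense of distributions. It is therefore an exponential polynomial there, a contradiction. □

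*Proof of Theorem 1(b).* Suppose that the number of nonelementary members is positive and less than $2^d=2^{n+1}$. Their functions $-\varphi_k'$ are positive, continuous, and pairwise nonproportional. Lemma A.2 gives an index and a point that contradict Lemma B.1. □

*Proof of Theorem 2.* In (a), suppose that $G^*\ne G$. The relation given by $G-G^*$ has fewer than $2^d$ nonelementary members. By Theorem 1, it has no nonelementary member and no Gaussian member. Thus $G^*$ gives every atom of $G$ the same weight as $G$ does. These weights sum to one, so $G^*=G$, a contradiction.

Part (b) is Example 1. Parts (a) and (b) together give the value of $m_d(\mathcal A_{\rm ne})$. □

*Proof of Theorem 3.* Let $K$ be the set of Archimedean atoms of $G$ whose weights under $G$ and $G^*$ differ. By Theorem 1(a) and the total mass argument just used, it suffices to show that $K$ is empty. Suppose that it is not.

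Let $L$ be the set of nonelementary atoms of $G^*$ that are not atoms of $G$. The $m-|K|$ Archimedean atoms of $G$ outside $K$ are also atoms of $G^*$, so $|L|\le|K|$. The nonelementary members of the relation $G-G^*$ are those in $K\cup L$.

Let $O$ be the set of points of $(0,1)$ with a neighborhood on which each ratio $\varphi_k'/\varphi_l'$, for $k,l\in K\cup L$, is either constant or constant on no subinterval. This set is open and dense. Given $u_1,u_2\in O$, call a pair *tied* if its ratio is constant near $u_1$ and near $u_2$, with the same value.

For an untied pair, the nearby points $(u_1',u_2')$ at which the ratio takes equal values form a nowhere dense set. Choose a nearby point outside all these sets, and apply Lemma B.1 at $(u_1',u_2',\dots,u_2')$. It follows that every $k\in K$ is tied to another index. By separation, that index belongs to $L$.

Now fix $u_1\in O$. For $k\in K$, the sets
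$$L_k=\{l\in L:\varphi_l'/\varphi_k'\text{ is constant near }u_1\}$$
are nonempty, and they are disjoint by separation. Since $|L|\le|K|$, each is a singleton $\{l(k)\}$.

Thus $k$ is tied to $l(k)$ for every $u_2\in O$. By continuity, $\varphi_{l(k)}'/\varphi_k'$ is constant on $(0,1)$. The two copulas then coincide, which contradicts the definition of $L$. □

*Proof of Theorem 4.* The upper bounds follow from Examples 2 and 3. For the lower bounds, Theorem 1(a) allows us to ignore Gaussian components.

Lemma A.3 with $I=(0,1)$ shows that there is no relation among at most $d$ strict Archimedean copulas. This proves (a).

For (b), let $d\ge4$ and suppose that a relation has $N\le4$ members. Its univariate margins give $\sum_kw_k=0$. Put
$$p_k=-\psi_k'\circ\varphi_k=-1/\varphi_k'.$$
Each $p_k$ is positive on $(0,1)$, has a locally Lipschitz derivative, and satisfies $p_k(0+)=0$. No two of them are proportional.

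In Lemma A.3, take $e$ so close to one that $V$ no longer shrinks as $e$ increases. Then $\xi$ can be made arbitrarily small, so the lemma applies. Group the $\varphi_k$ by proportionality on $I$, and rescale them to be equal on $I$ within each group. Every group has at least two members, which leaves two cases.

*Case I: two groups, $\{1,2\}$ and $\{3,4\}$.* Here $V=\{(x,x,y,y):x,y\in\mathbb R\}$. Differentiate (A.2) in $x$ at $\xi$, and let $\xi\to0$. This gives $w_1p_1+w_2p_2=0$, a contradiction.

*Case II: one group.* For some $t_0>0$,
$$\sum_kw_k\psi_k\{\varphi_k(u)+t\}=0,\qquad 0<u<1,\quad 0\le t\le t_0.$$
Take the first three derivatives at $t=0$, and integrate the second in $u$. This gives
$$\sum_kw_kp_k=0,\qquad\sum_kw_kp_k^2=0,\qquad\sum_kw_kp_k(p_kp_k')'=0\ \text{ a.e.} \tag{B.3}$$

Scale the relation so that its positive weights sum to one. For each $u$, the positive and negative weights then define two probability laws on the values $p_k(u)$. By (B.3), these laws have the same mean $\mu(u)$ and standard deviation $\sigma(u)$. If one sign occurred only once, then $\sigma\equiv0$ and all the $p_k$ would coincide. So we may assume $w_1,w_2>0>w_3,w_4$.

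On a connected component of $\{\sigma>0\}$ we have $p_k=\mu+z_k\sigma$ with constants $z_k$, because a standardized two-point law is determined up to sign by its weights. These constants satisfy $\sum_kw_kz_k^j=0$ for $j=0,1,2$. The last identity in (B.3) therefore becomes
$$\Big(\sum_kw_kz_k^3\Big)\sigma\,(\sigma^2)''=0\quad\text{a.e.}$$

The function $\sigma^2$ is positive on the component and tends to zero at both ends, so it is not affine. Hence $\sum_kw_kz_k^3=0$. The two laws thus agree in their moments of orders zero through three. They have at most four atoms in total, so they are equal.

It follows that $\{\sigma>0\}$ is the union of the open sets
$$O=\{p_1=p_3\ne p_2=p_4\},\qquad O'=\{p_1=p_4\ne p_2=p_3\}.$$
Both are nonempty, because the copulas are distinct. In particular, $w_3=-w_1$ and $w_4=-w_2$. Exchanging the labels $3$ and $4$ if necessary, assume that $\sup O\ge b:=\sup O'$. Then $\varphi_1=\varphi_3$ and $\varphi_2=\varphi_4$ on $[b,1]$.

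Choose $u'\in O'$ with $\varphi_1(u')<\varphi_1(b)+t_0$, and then choose $u_0\in O$ with $u_0>u'$. Near $u_0$ we have $\varphi_3=\varphi_1+c$ and $\varphi_4=\varphi_2+c'$ for constants $c$ and $c'$. Put
$$F_1(x)=\psi_1(x)-\psi_3(x+c),\qquad F_2(x)=\psi_2(x)-\psi_4(x+c').$$
For $u$ near $u_0$, $0<t<t_0$, and $v\in[b,1]$, the relation gives
$$w_1F_1\{\varphi_1(u)+t+\varphi_1(v)\}+w_2F_2\{\varphi_2(u)+t+\varphi_2(v)\}=0.$$

Differentiate in $u$ and in $t$. Since $\varphi_1'(u_0)\ne\varphi_2'(u_0)$, we find that $F_1'=0$ on the interval
$$\big(\varphi_1(u_0),\ \varphi_1(u_0)+t_0+\varphi_1(b)\big).$$
Also $F_1(\varphi_1(u_0))=0$, so $F_1$ vanishes on this interval. The interval contains $\varphi_1(u')$, and hence $p_1(u')=p_3(u')$. This contradicts $u'\in O'$. □

*Proof of Theorem 5.* Let $H_T$ be the empirical distribution function of the observations transformed by their true margins. Each scaled rank differs from the corresponding transformed observation by at most $\|H_T-C_{G_0}\|_\infty$. The Lipschitz property of copulas and the inequality of Kiefer (1961) therefore give
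$$e_T:=\|\widehat C_T-C_{G_0}\|_\infty\le(d+1)\|H_T-C_{G_0}\|_\infty=O_p(T^{-1/2}).$$

Let $r=|G_0|$. From $Q(\widehat G)\le Q(G_0)$ we obtain
$$|\widehat G|\le r+e_T/\gamma_T,\qquad\|C_{\widehat G}-C_{G_0}\|_\infty\le2e_T+r\gamma_T.$$
By (A4), $|\widehat G|\le r$ with probability tending to one, and $C_{\widehat G}\to C_{G_0}$ uniformly in probability.

The mixing measures on $\mathcal K$ with at most $r$ atoms form a weakly compact set, on which $G\mapsto C_G$ is continuous. Suppose that a member $G$ of this set satisfies $C_G=C_{G_0}$. By Theorem 1(a), it has the same Gaussian atoms as $G_0$, and hence no more Archimedean atoms. By Theorem 2(a) or Theorem 3, $G=G_0$.

Consequently $\widehat G\to G_0$ weakly in probability. Take $r$ small disjoint neighborhoods of the atoms of $G_0$. With probability tending to one, each contains an atom of $\widehat G$, and therefore exactly one. The convergence of the weights and components follows. □
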